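# Near-Optimality of Sums of Squares for Robust Semidefinite Programming with Affine Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an $n\times n$ linear matrix inequality whose data depend affinely on $l$ parameters ranging over a product of Euclidean balls. We ask how conservative a safe semidefinite approximation of its robust counterpart must be, if it has size $s$ and is to serve for all data. We show that if any such approximation has level of conservativeness $\lambda$, then the matrix sum-of-squares approximation of order $O(\eta^{-4}L\ln^2L)$, $L=\ln(16sn/\eta)$, has level at most $(1+\eta)\lambda$, for every $\eta\in(0,1]$. For fixed $\eta$, one explicit family thus matches all semidefinite approximations within the factor $1+\eta$, at a quasi-polynomial cost in size. We also show that $\lambda$ is at least of order $\big(\min(l,n)/(\ln s\,(\ln\ln s)^2)\big)^{1/4}$. Neither result uses a complexity assumption.

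## 1 Introduction

### 1.1 Size versus conservativeness

The robust counterpart of an uncertain semidefinite program (SDP) is in general NP-hard. One therefore replaces it by an SDP whose feasible solutions are all robust feasible. Ben-Tal, El Ghaoui and Nemirovski [1] constructed such an approximation for ellipsoidal uncertainty. They measured its quality by the factor by which the perturbations must be enlarged before every rejected solution ceases to be robust feasible. They concluded by asking how far this factor can be reduced with an approximation of reasonable size.

Many approximations have since been analyzed, notably the matrix cube relaxation [2, 10] and the matrix sum-of-squares relaxations [18]. The question of [1], however, concerns all possible approximations, and it has two parts.

- *Which approximation is best?* An arbitrary SDP may use its auxiliary variables in ways unrelated to multipliers or polynomial identities.
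- *What is out of reach?* NP-hardness of the exact problem does not exclude a small SDP that loses only a factor of two.

We answer the first question up to a quasi-polynomial change of size. For the second we prove a lower bound that grows polynomially with the dimensions.

### 1.2 Problem definition

Split $\delta\in\mathbf R^l$ into blocks $\delta^k\in\mathbf R^{n_k}$, $k=1,\dots,N$, and put

$$\mathcal D=\{\delta:\|\delta^k\|_2\le1\ \forall k\},\qquad \mathcal E=\{\delta:\|\delta^k\|_2=1\ \forall k\}.$$

The block structure is arbitrary, so the ball and the box are both included. The *data* are tuples $F=(F_0,\dots,F_l)$ of symmetric $n\times n$ matrices. We write

$$F(\delta)=F_0+\sum_{i=1}^l\delta_iF_i,\qquad \mathcal X_\kappa=\{F:\ F(\delta)\succeq0\ \ \forall\delta\in\kappa\mathcal D\}.$$

An *approximation of size $s$* is a nonempty set $\mathcal A\subset\mathcal X_1$ of the form

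$$\mathcal A=\{F:\ \exists z\ \ M(F,z)\succeq0,\ \ M'(F,z)=0\},$$

where $M,M'$ are affine and $M$ is $s\times s$. The real coefficients, the number of auxiliary variables and the number of equations are unrestricted. Following [1], the *level of conservativeness* of $\mathcal A$ is

$$\lambda(\mathcal A)=\inf\{\kappa\ge1:\ \mathcal X_\kappa\subset\mathcal A\}.$$

If the data $F(y)$ are affine in a decision vector $y$, the constraint $F(y)\in\mathcal A$ is an approximate robust counterpart of level at most $\lambda(\mathcal A)$. Conversely, any general method of building approximate robust counterparts yields a set $\mathcal A$ when applied to the problem whose decision variables are the entries of $F$. The construction of [1] has size $n(l+N+1)$ and level at most $\min(\sqrt{nN},\sqrt l)$.

Call a matrix function a *square of order $d$* if it equals $PP^T$ for a rectangular matrix polynomial $P$ of degree at most $d$. The number of columns of $P$ is free, so these functions form a convex cone. The matrix sum-of-squares approximation of order $D$ is

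$$\Sigma_D=\{F:\ F(\cdot)\text{ coincides on }\mathcal E\text{ with a square of order }D\}.$$

Since $\mathcal D=\operatorname{conv}\mathcal E$, it is an approximation, and its Gram matrix description has size $n\binom{l+D}{D}$.

Our main results state that every approximation $\mathcal A$ of size $s$ satisfies, for $0<\eta\le1$,

$$\lambda(\Sigma_D)\le(1+\eta)\lambda(\mathcal A)\quad\text{if }D\ge C\eta^{-4}L\ln^2L,\quad L=\ln(16sn/\eta),\tag{1}$$

$$\lambda(\mathcal A)\ge c\left(\frac{\min(l,n)}{L_0\ln^2L_0}\right)^{1/4},\quad L_0=\ln(16s).\tag{2}$$

Here and below, $c,C$ are positive absolute constants.

Both results rest on a fact proved in section 2: after slight Gaussian smoothing, a bounded positive semidefinite matrix function is exponentially close to a square of low order. Section 3 extracts such a function from an arbitrary approximation. Sections 4 and 5 prove (1) and (2), and section 6 treats special cases and earlier work.

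## 2 Smoothing and sums of squares

### 2.1 Gaussian preliminaries

From now on $|\cdot|$ is the Euclidean (Frobenius) norm, and $\|f\|_p=(\mathbf E|f(y)|^p)^{1/p}$ with $y$ a standard Gaussian vector. All functions are Borel. Let $h_\alpha$ be the orthonormal Hermite polynomials, and let

$$T_tf(x)=\mathbf E f(e^{-t}x+\sigma_ty),\qquad\sigma_t^2=1-e^{-2t},$$

be the Ornstein–Uhlenbeck semigroup. It multiplies the Hermite component $f_j$ of degree $j$ by $e^{-jt}$. We use three standard facts.

**(G1)** Hypercontractivity [12, Ch. 5]: $\|f_j\|_4\le3^{j/2}\|f_j\|_2$ and $\|T_1f\|_4\le\|f\|_2$.

**(G2)** The semigroup extends to a holomorphic family $T_z$ of contractions of $L^4$ in the sector $|\arg z|<\pi/4$ [20, Ch. III].

**(G3)** Let $y,y'$ be independent and $0\le p\le1$. The component of $f_j(\sqrt p\,y+\sqrt{1-p}\,y')$ of degree $k$ in $y$ and $j-k$ in $y'$ has squared norm $\binom jkp^k(1-p)^{j-k}\|f_j\|_2^2$. This follows from the Hermite addition formula.

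These facts hold for functions with values in a Euclidean space as well. For (G1) and (G2), take the inner product with an independent Gaussian vector.

Let $b$ be a matrix function, either bounded or polynomial. Denote by $H_{t,k}b(x)$ the matrix obtained by placing side by side the matrices

$$\mathbf E\big[b(e^{-t}x+\sigma_ty)h_\alpha(y)\big],\qquad\deg h_\alpha=k.$$

Define $H_{t,\le K}b$ in the same way, using all degrees up to $K$. Parseval's identity gives

$$T_t(bb^T)=\sum_{k\ge0}(H_{t,k}b)(H_{t,k}b)^T.\tag{3}$$

In particular, $T_t$ maps squares of order $d$ to squares of order $d$. We also have

$$H_{t,k}b=(\sigma_t/\sigma_{t/2})^k\,T_{t/2}H_{t/2,k}b,\qquad\sigma_t^2\le2\sigma_{t/2}^2.\tag{4}$$

Indeed, for $w=\sqrt p\,y+\sqrt{1-p}\,y'$ and $\deg h_\alpha=k$ one has $\mathbf E[h_\alpha(y)\mid w]=p^{k/2}h_\alpha(w)$. Apply this with $p=\sigma_{t/2}^2/\sigma_t^2$.

**Lemma 2.1** *Put $K_i=8i^22^i$. Let $bb^T\preceq I$ everywhere, $i\ge1$, $0<u'\le2u$, and $b'=H_{u,\le K_{i-1}}b$. Then*

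$$\sum_{k>K_i}(H_{u',k}b')(H_{u',k}b')^T\preceq\exp(-2^{i+1})\,I\quad\text{everywhere}.$$

**Proof.** Fix a point $x$ and a unit vector $\xi$. The function

$$f(y,y')=\xi^Tb\big(e^{-u-u'}x+\sigma_uy+e^{-u}\sigma_{u'}y'\big)$$

has norm at most one. The quantity to be bounded is its Hermite mass on the degrees $k\le K_{i-1}$ in $y$ and $k'>K_i$ in $y'$.

The function $f$ depends only on $\sqrt p\,y+\sqrt{1-p}\,y'$, where $p=\sigma_u^2/\sigma_{u+u'}^2$. Concavity of $t\mapsto\sigma_t^2$ gives $p\ge1/3$. Put $a=1-1/i$ and $a'=1+1/(2i)$, so that $pa+(1-p)a'\le1$. On the degrees in question, $a^{k-K_{i-1}}(a')^{k'-K_i}\ge1$, with the convention $0^0=1$. By (G3), the mass is at most $a^{-K_{i-1}}(a')^{-K_i}$. The logarithm of this number does not exceed

$$8\cdot2^{i-1}\Big(i-1-\frac{2i^2}{2i+1}\Big)\le-2^{i+1}.\qquad\blacksquare$$

The next lemma uses analyticity of the semigroup in the manner of Mendel and Naor [16].

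**Lemma 2.2** *Let $f\in L^4$ take values in a Euclidean space, and let $0<u\le1$. For every $d$ there is a polynomial $P$ of degree at most $d$ with $\|T_uf-P\|_4\le e^{-du^2/9}\|f\|_4$.*

**Proof.** Assume $\|f\|_4=1$. Let $\chi(z)$ be the norm of $T_zf$ in the quotient of complex $L^4$ by the polynomials of degree at most $d$. By (G2), $\ln\chi$ is subharmonic and nonpositive in the sector $|\arg z|<\pi/4$. On the arc $|z|=3$ we have $\operatorname{Re}z\ge2$, so (G1) gives

$$\chi(z)\le\sum_{j>d}(\sqrt3e^{-2})^j\le e^{-d}.$$

The harmonic function $-d\operatorname{Re}(z^2)/9$ vanishes on the two boundary rays and is at least $-d$ on the arc. By the maximum principle, $\ln\chi(u)\le-du^2/9$. Take the real part of a best approximating polynomial. ∎

### 2.2 Approximation by squares

**Theorem 2.1** *Let $A$ be an $r\times r$ matrix function on a Euclidean space of any dimension, with $0\preceq A\preceq I$. Let $t,\varepsilon\in(0,1]$ and $L=\ln(16r/\varepsilon)$. Then there is a square $S$ of order at most $Ct^{-2}L\ln^2L$ such that $\|T_tA-S\|_2\le\varepsilon$.*

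The proof starts from the classical identity $A=A^2+(A-A^2)$, whose remainder lies between $0$ and $I/4$. We smooth the square in stages, each time moving its high-degree part into a positive semidefinite remainder. The remainders are then treated recursively.

**Proof.** Let $J=2^\nu\ge2$ be the least power of two with $2r2^{-J}<\varepsilon$. Put

$$\tau=\frac t{2J},\qquad d=\lceil576\,t^{-2}(K_\nu+J+2)\rceil\le Ct^{-2}L\ln^2L.$$

$1^0$. *Decomposition.* Let $u_0=\tau$ and $u_i=2^{i-1}\tau$ for $i\ge1$. Define

$$b_0=T_\tau A=H_{u_0,\le K_0}A,\qquad b_i=H_{u_i,\le K_i}b_{i-1}\quad(1\le i\le\nu),$$

$$R_0=b_0-b_0^2,\qquad R_i=T_{u_i}(b_{i-1}b_{i-1}^T)-b_ib_i^T.$$

By (3), $b_ib_i^T\preceq I$ for all $i$. By (3) and Lemma 2.1, $0\preceq R_i\preceq w_iI$, where $w_0=1/4$ and $w_i=\exp(-2^{i+1})$ for $i\ge1$. These numbers satisfy

$$\sum_iw_i\le\tfrac12,\qquad\sum_iw_i2^{2^i}\le1.\tag{5}$$

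Since $u_0+\dots+u_i=2^i\tau$, for every integer $j\ge J$ we have

$$T_{j\tau}A=\sum_{i=0}^\nu T_{(j-2^i)\tau}R_i+T_{(j-J)\tau}(b_\nu b_\nu^T).\tag{6}$$

$2^0$. *The last term.* We have $u_\nu=t/4$. By (4), $b_\nu=T_{t/8}f$ for a function $f$ with $|f|\le2^{K_\nu/2}\sqrt r$ everywhere. Lemma 2.2 and the choice of $d$ give a polynomial $P$ of degree at most $d$ with $\|b_\nu-P\|_4\le\sqrt r\,2^{-J}/6$. Since $\|b_\nu\|_4\le\sqrt r$, Hölder's inequality yields

$$\|b_\nu b_\nu^T-PP^T\|_2\le\tfrac12r2^{-J}.$$

$3^0$. *Recursion.* Let $e_j$ be the supremum, over all $A$ with $0\preceq A\preceq I$, of the $L^2$-distance from $T_{j\tau}A$ to the cone of squares of order $d$. Clearly $e_j\le r$. The semigroup preserves this cone and contracts $L^2$, and each $R_i/w_i$ is an admissible $A$. Hence (6) gives

$$e_j\le\sum_{i=0}^\nu w_ie_{j-2^i}+\tfrac12r2^{-J}\qquad(j\ge J).$$

The bound $e_j\le r2^{J-j}+r2^{-J}$ is trivial for $j\le J$, and follows for larger $j$ by induction from (5). Thus $e_{2J}\le2r2^{-J}<\varepsilon$. Since $2J\tau=t$, the theorem follows. ∎

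## 3 Factorizations of an approximation

We use two properties of semialgebraic sets [5]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a full-dimensional set is differentiable almost everywhere.

The first two lemmas are known; see [9] and [4], respectively.

**Lemma 3.1** *Let $\mathcal A$ be an approximation of size $s$, and let $r=s+1$. There are semialgebraic maps $A,B$ with values in the positive semidefinite $r\times r$ matrices such that*

$$\xi^TF(\delta)\xi=\operatorname{Tr}\big(A(F)B(\delta,\xi)\big)\qquad(F\in\mathcal A,\ \delta\in\mathcal D,\ \xi\in\mathbf R^n).\tag{7}$$

**Proof.** Restrict $M$ to the affine hull of the feasible pairs $(F,z)$ and remove the common kernel of its values. The inequality becomes strictly feasible. The left-hand side of (7) is linear in $F$ and nonnegative on $\mathcal A$. By semidefinite duality it equals $\operatorname{Tr}(B'M(F,z))+\beta$ with $B'\succeq0$ and $\beta\ge0$. Select $z(F)$ and $(B',\beta)$ semialgebraically, and put $A(F)=\operatorname{diag}(M(F,z(F)),I)$. ∎

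Call a finite family of positive semidefinite matrices *$r$-balanced* if their common size is at most $r$, their traces are at most $r$, and their convex hull contains the identity.

**Lemma 3.2** *Any finite family of positive semidefinite $r\times r$ matrices $A_j$, not all zero, can be written as $A_j=V\hat A_jV^T$ with $\{\hat A_j\}$ $r$-balanced.*

**Proof.** Restrict to the sum of the ranges, and let $\bar A$ maximize the determinant on the convex hull of the family. Optimality gives $\operatorname{Tr}(\bar A^{-1}A_j)\le r$. Put $\hat A_j=\bar A^{-1/2}A_j\bar A^{-1/2}$. ∎

The factor $B$ in (7) may depend on $\xi$ in a complicated way. We now make this dependence quadratic without increasing $r$. The device of magnifying a factorization at a generic point comes from the non-representability proofs of Scheiderer [17] and Fawzi [6].

For a symmetric matrix $Z$ with $n\times n$ blocks $Z_{ab}$, each of the size of $A$, define the $n\times n$ matrix

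$$\Phi(Z,A)=\big[\operatorname{Tr}(AZ_{ab})\big]_{a,b=1}^n.$$

Then $|\Phi(Z,A)|\le|Z|\,|A|$. If $A\succeq0$ is constant and $Z=PP^T$ is a square of order $d$, then so is $\Phi(Z,A)$: it is the Gram matrix of the matrices $A^{1/2}P_a$, where $P_a$ are the block rows of $P$.

**Lemma 3.3** *Let $\mathcal A$ be an approximation of size $s$, and let $r=s+1$. Let $F^1,\dots,F^p$ be nonzero data such that $W^TF^jW\in\mathcal A$ for all $j$ and all invertible $W$. Then there are an $r$-balanced family $A_1,\dots,A_p$ and a semialgebraic map $Z(\delta)\succeq0$ such that*

$$F^j(\delta)=\Phi(Z(\delta),A_j)\qquad(\delta\in\mathcal D,\ j=1,\dots,p).\tag{8}$$

*Moreover, $\operatorname{Tr}Z(\delta)\le\max_j\operatorname{Tr}F^j(\delta)$.*

**Proof.** For any balanced family, the identity is a convex combination of the $A_j$. Hence

$$\operatorname{Tr}Z\le\max_j\operatorname{Tr}\Phi(Z,A_j),\tag{9}$$

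and the last assertion follows from (8).

$1^0$. In (7), compress both factors to the sum of the ranges of all $B(\delta,\xi)$. Some finite sum $B_*$ of the matrices $B(\delta,\xi)$ is then positive definite. By (7), $\operatorname{Tr}(A(F)B_*)$ is linear in $F$. Therefore $A$ is bounded on bounded subsets of $\mathcal A$.

Put $b=B^{1/2}$. By Fubini's theorem there is $v_1\ne0$ such that $b(\delta,\cdot)$ is differentiable at $v_1$ for all $\delta$ in a dense set $\mathcal D'\subset\mathcal D$. Complete $v_1$ to a basis $v_1,\dots,v_n$ and set

$$W_\varepsilon=[v_1/\varepsilon,v_2,\dots,v_n]^{-1},\qquad A_j^\varepsilon=A(W_\varepsilon^TF^jW_\varepsilon).$$

As $\varepsilon\to0$ the matrices $W_\varepsilon$ stay bounded, and hence so do the $A_j^\varepsilon$.

$2^0$. Fix $\delta\in\mathcal D'$ and $x=(1,x_2,\dots,x_n)^T$. The vector $\xi=v_1+\varepsilon\sum_{a\ge2}x_av_a$ satisfies $W_\varepsilon\xi=\varepsilon x$. So (7) reads

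$$x^TF^j(\delta)x=\big|(A_j^\varepsilon)^{1/2}\,\varepsilon^{-1}b(\delta,\xi)\big|^2.$$

Differentiability gives $\varepsilon^{-1}b(\delta,\xi)=\sum_ax_ac_a+o(1)$. Here $c_1=b(\delta,v_1)/\varepsilon$, and for $a\ge2$, $c_a$ is the derivative of $b(\delta,\cdot)$ at $v_1$ along $v_a$. Since $A_j^\varepsilon$ is bounded,

$$\Big|(A_j^\varepsilon)^{1/2}\sum_ax_ac_a\Big|^2\to x^TF^j(\delta)x.$$

This holds for all $x_2,\dots,x_n$. Thus the matrices $Z^\varepsilon=[c_ac_b^T]_{a,b}\succeq0$ satisfy $\Phi(Z^\varepsilon,A_j^\varepsilon)\to F^j(\delta)$.

$3^0$. By Lemma 3.2, write $A_j^\varepsilon=V_\varepsilon\hat A_j^\varepsilon V_\varepsilon^T$. Replace $A_j^\varepsilon$ by $\hat A_j^\varepsilon$ and $c_a$ by $V_\varepsilon^Tc_a$. This leaves the value of $\Phi$ unchanged. Along a sequence $\varepsilon\to0$ that does not depend on $\delta$, the balanced families have a constant size and converge to a balanced family $\{A_j\}$.

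For each $\delta\in\mathcal D'$, the new matrices $Z^\varepsilon$ are bounded by (9), and any limit point solves (8). By (9) and density, (8) has a positive semidefinite solution for every $\delta\in\mathcal D$. Select one semialgebraically. ∎

## 4 Optimality of sums of squares

Let $\mathcal G=O(n_1)\times\dots\times O(n_N)$, acting blockwise on $\mathbf R^l$. The *orbit* of $F$ consists of the data of all functions $\delta\mapsto W^TF(U^T\delta)W$, with $U\in\mathcal G$ and $W$ invertible. All these describe the same uncertain constraint in different coordinates.

**Theorem 4.1** *Let $\mathcal A$ be an approximation of size $s$ that contains the orbit of $F$. Let $0<\eta\le1$, $L=\ln(16sn/\eta)$ and $D\ge C\eta^{-4}L\ln^2L$. Then*

$$\Big(F_0,\frac{F_1}{1+\eta},\dots,\frac{F_l}{1+\eta}\Big)\in\Sigma_D.$$

**Proof.** We may assume $F\ne0$. Since $F\in\mathcal X_1$, we have $\pm F_i\preceq F_0$ for $i\ge1$. The set $\Sigma_D$ is invariant under congruences, so we may also assume that $F_0$ is an orthoprojector. Then $F_0F_iF_0=F_i$, and $0\preceq F(\delta)\preceq2I$ on $\mathcal D$.

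Put $r=s+1$, $\zeta=\eta/3$ and $t=\zeta^2/8$. Let $d\ge t^{-2}$ be an integer bounding the order given by Theorem 2.1 for time $t$, matrix size at most $rn$ and accuracy $\zeta/(2nr)$. We can take $2d\le C\eta^{-4}L\ln^2L$. Let $\Pi$ be the orthoprojector of $L^2$ onto the polynomials of degree at most $2d$.

$1^0$. *A finite family of rotations.* Apply Carathéodory's theorem to the operators $f\mapsto f\circ U$ on polynomials of degree at most $4d$. It gives finitely many $U_j\in\mathcal G$ and probabilities $p_j$ whose average equals the Haar average over $\mathcal G$.

Let $R$ be the random linear map that multiplies the blocks by independent factors, the $k$-th being distributed as the length of a standard Gaussian vector in $\mathbf R^{n_k}$. For $\delta\in\mathcal E$ and Haar distributed $U$, the vector $UR\delta$ is standard Gaussian. Hence

$$\sum_jp_j\,\mathbf E_Rf(U_jR\delta)=\mathbf Ef(y)\qquad(\delta\in\mathcal E,\ \deg f\le4d).\tag{10}$$

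Apply Lemma 3.3 to the data $F^j(\delta)=F(U_j^T\delta)$. We obtain $A_j$ and $Z$ satisfying (8), with $|A_j|\le r$ and $0\preceq Z\preceq2nI$.

$2^0$. *Smoothing.* Let $\varphi(g)\in\mathcal E$ have blocks $g^k/|g^k|$. Theorem 2.1, applied to $(Z\circ\varphi)/(2n)$, gives a square $S$ of order $d$ with $\|T_t(Z\circ\varphi)-S\|_2\le\zeta/r$. Since $\Pi S=S$,

$$\Pi T_t(Z\circ\varphi)=S+E,\qquad\deg E\le2d,\qquad\|E\|_2\le\zeta/r.$$

The polynomial map $\psi=\Pi T_t\varphi$ commutes with $\mathcal G$. Apply $\Pi T_t$ to the identity $F(U_j^T\varphi(g))=\Phi(Z(\varphi(g)),A_j)$. As $F$ is affine, we get

$$F\big(\psi(U_j^Tg)\big)=\Phi(S(g),A_j)+\Phi(E(g),A_j).\tag{11}$$

$3^0$. *Absorbing the error.* With $X=\Phi(E,A_j)$ we have

$$\Big(\frac\zeta2+\frac{r^2|E|^2}{2\zeta}\Big)I+X=\frac1{2\zeta}\Big[(\zeta I+X)^2+(|X|^2I-X^2)+(r^2|E|^2-|X|^2)I\Big].$$

Each of the three terms in brackets is a square of order $2d$. For the first this is clear. For the second, sum over the columns $x$ of $X$ the identity

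$$|x|^2I-xx^T=\sum_{a<b}(x_ae_b-x_be_a)(x_ae_b-x_be_a)^T,$$

where $e_a$ are the coordinate vectors. In the third, the scalar factor is a positive semidefinite quadratic form in the entries of $E$. Together with (11), this shows that

$$\Big(\frac\zeta2+\frac{r^2|E(g)|^2}{2\zeta}\Big)I+F\big(\psi(U_j^Tg)\big)$$

is a square of order $2d$ in $g$.

Substitute $g=U_jR\delta$ and average over $j$ and $R$. This amounts to averaging positive semidefinite Gram matrices, so the result is a square of order $2d$ in $\delta$. By (10), the average of $r^2|E|^2$ is, on $\mathcal E$, the *constant* $r^2\|E\|_2^2\le\zeta^2$. After adding a nonnegative constant multiple of $I$, we conclude that

$$\zeta I+F\big(\mathbf E_R\psi(R\delta)\big)\quad\text{coincides on }\mathcal E\text{ with a square of order }2d.\tag{12}$$

$4^0$. *The loss in radius.* The $k$-th block of $\mathbf E_R\psi(R\delta)$ depends only on $\delta^k$ and commutes with $O(n_k)$. On $\mathcal E$ it therefore equals $\rho_k\delta^k$, where

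$$\rho_k=\mathbf E\langle\psi^k(y),\varphi^k(y)\rangle\ge\mathbf E\langle T_t\varphi^k(y),\varphi^k(y)\rangle-e^{-2dt}.$$

The last expectation equals $\mathbf E\cos\vartheta$, where $\vartheta$ is the angle between two standard Gaussian vectors in $\mathbf R^{n_k}$ with correlation $e^{-t}$.

A random hyperplane through the origin separates these vectors with probability $\mathbf E\vartheta/\pi$. Each fixed hyperplane through the origin separates them with probability $\arccos(e^{-t})/\pi$. Hence $\mathbf E\vartheta=\arccos(e^{-t})\le\sqrt{2t}=\zeta/2$. Also $e^{-2dt}\le e^{-2/t}\le\zeta/2$. Thus $\rho_k\ge1-\zeta$.

Multiply (12) on both sides by $F_0$ and divide by $1+\zeta$. We see that $\Sigma_{2d}$ contains the data obtained from $F$ by multiplying the perturbation matrices of block $k$ by

$$\frac{\rho_k}{1+\zeta}\ge\frac{1-\zeta}{1+\zeta}\ge\frac1{1+\eta}.$$

The set $\Sigma_{2d}$ is convex and invariant under changing the sign of a block. So all these factors can be lowered to $1/(1+\eta)$. ∎

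**Corollary 4.1** *Every approximation $\mathcal A$ of size $s$ satisfies (1).*

**Proof.** Let $\mathcal X_\kappa\subset\mathcal A$ and $F\in\mathcal X_{(1+\eta)\kappa}$. The data $(F_0,(1+\eta)F_1,\dots,(1+\eta)F_l)$ belong to $\mathcal X_\kappa$, and so does their orbit. Theorem 4.1 gives $F\in\Sigma_D$. ∎

## 5 Quality of approximation

The lower bound holds even if the approximation is only required to handle the nominal matrix $F_0=I$.

**Theorem 5.1** *Let $m\le\min(l,n)$ and $\kappa\ge1$. Let $\mathcal A$ be an approximation of size $s$ that contains every $F\in\mathcal X_\kappa$ with $F_0=I$ and $\operatorname{rank}F_i\le m$ for $i\ge1$. Then*

$$\kappa\ge c\Big(\frac m{L_0\ln^2L_0}\Big)^{1/4},\qquad L_0=\ln(16s).$$

*In particular, (2) holds.*

**Proof.** Since $\kappa\ge1$, we may assume that $m$ exceeds a suitable absolute constant. Put $r=s+1$.

$1^0$. *Random data.* Let $G$ be a standard Gaussian $m\times m\times m$ tensor with slices $G_1,\dots,G_m$. Let $\Omega$ be the set of tensors such that $|\langle G,u\otimes x\otimes x'\rangle|\le C_0\sqrt m$ for all unit vectors $u,x,x'$. A union bound over nets of the three spheres gives $\Pr(G\notin\Omega)\le e^{-m}$ for an absolute constant $C_0\ge1$.

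Let $m_k$ be the number of indices $i\le m$ in block $k$, and let $\beta=C_0\kappa\sqrt m$. Define $F_0=I$, $F_i=0$ for $i>m$, and

$$F_i=\frac1\beta\sqrt{\frac{m_k}m}\ \frac{G_i+G_i^T}2\qquad(i\le m,\ i\text{ in block }k),$$

padded with zeros to size $n$.

For $\delta\in\mathcal D$, the vector $u\in\mathbf R^m$ with $u_i=\sqrt{m_k/m}\,\delta_i$ has norm at most one. Hence for $G\in\Omega$ these data lie in $\mathcal X_\kappa$, and so in $\mathcal A$. Moreover, every $u$ in the cube $Q=\{\pm m^{-1/2}\}^m$ arises from some $\delta\in\mathcal D$.

Let $\omega$ range over the tensors $u\otimes x\otimes x$ with $u,x\in Q$. Use Lemma 3.1, and apply Lemma 3.2 to the finitely many factors $B_\omega$ that occur. We obtain

$$\operatorname{Tr}\big(A(G)B_\omega\big)=\big(1-\langle G,\omega\rangle/\beta\big)\mathbf 1_\Omega(G),\tag{13}$$

where $\{B_\omega\}$ is $r$-balanced, $A\succeq0$, and we set $A=0$ outside $\Omega$. The right-hand side is at most $2$, so $\operatorname{Tr}A\le2$.

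$2^0$. *Smoothing.* By Theorem 2.1 applied to $A/2$, the function $T_1A$ is within $1/(4r)$, in $L^2$, of a square of order $d$, where $1\le d\le CL_0\ln^2L_0$. Let $\Pi$ again project onto degree at most $2d$. Applying $T_1\Pi$ and (G1), we get

$$\Pi T_2A=S+E,\qquad\deg E\le2d,\qquad\|E\|_4\le1/(4r),$$

with $S$ a square of order $d$.

Let $f$ be the image under $\Pi T_2$ of the vector function $(1,G)\mathbf 1_{G\notin\Omega}$. By (G1) and the Cauchy–Schwarz inequality, $\|f\|_4\le Cm^{3/2}e^{-m/4}$. Applying $\Pi T_2$ to (13) gives, for *every* tensor $G$,

$$0\le\operatorname{Tr}\big(S(G)B_\omega\big)=1-\frac{e^{-2}}\beta\langle G,\omega\rangle-\big\langle f(G),(1,-\omega/\beta)\big\rangle-\operatorname{Tr}\big(E(G)B_\omega\big).\tag{14}$$

$3^0$. *A shift that polynomials of low degree hardly detect.* This step is the usual low-degree computation for a spiked tensor [11, 14]. Let $u,x$ be uniform in $Q$, independent of each other and of $G$. Put

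$$\theta=\Lambda\omega,\qquad\Lambda^2=\frac{m^{3/2}}{8e\sqrt d}.$$

For an independent copy $\theta'$ and $1\le k\le4d$, Khintchine's inequality gives

$$\frac{\mathbf E\langle\theta,\theta'\rangle^k}{k!}\le\Lambda^{2k}\Big(\frac km\Big)^{k/2}\Big(\frac{2k}m\Big)^k\Big(\frac ek\Big)^k\le2^{-k}.$$

Since $\mathbf E_Gh_\alpha(G+\theta)=\theta^\alpha/\sqrt{\alpha!}$, it follows that

$$\sum_{\deg h_\alpha\le4d}\big(\mathbf Eh_\alpha(G+\theta)\big)^2=\sum_{k\le4d}\frac{\mathbf E\langle\theta,\theta'\rangle^k}{k!}\le2.$$

Thus $|\mathbf Eq(G+\theta)|\le\sqrt2\|q\|_2$ for scalar polynomials $q$ of degree at most $4d$. Taking $q=|P|^2$, we find

$$\mathbf E|P(G+\theta)|\le2^{1/4}\|P\|_4\tag{15}$$

for vector polynomials $P$ of degree at most $2d$.

$4^0$. Evaluate (14) at $G+\Lambda\omega$ and take the expectation over $G$ and $\omega$. We have $|B_\omega|\le r$, $|\omega|=1$ and $\beta\ge1$. By (15), the last two terms of (14) together contribute at most $1$ when $m$ is large. Also $\mathbf E\langle G+\Lambda\omega,\omega\rangle=\Lambda$. Hence $0\le2-e^{-2}\Lambda/\beta$, that is,

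$$\kappa\ge\frac{\Lambda}{2e^2C_0\sqrt m}\ge c\Big(\frac md\Big)^{1/4}.\qquad\blacksquare$$

## 6 Special cases and earlier results

### 6.1 Special cases

*Polynomial size.* Let $l=n$. For every block structure, approximations of size polynomial in $n$ have level at least $n^{1/4-o(1)}$. Reaching level $n^{1/4-\alpha}$, for fixed $0<\alpha\le1/4$ and large $n$, requires size at least $\exp(cn^{4\alpha}/\ln^2n)$.

*Level two.* Choose a $1/2$-net of at most $5^{n_k}$ points on each unit sphere, and impose $F(2\delta)\succeq0$ at every point of the product of these nets. This is an approximation of size at most $n5^l$ and level at most $2$. When $n\ge l$ and $l$ is large, (2) shows that level $2$ requires size at least $\exp(cl/\ln^2l)$. In its dependence on $l$, enumeration of scenarios is therefore optimal up to a factor $O(\ln^2l)$ in the exponent.

*The matrix cube.* Let $\mathcal D$ be a box, and consider only data whose perturbation matrices have rank at most $\mu$. The approximation of [2] has level $O(\sqrt\mu)$ on this class. The class is a union of orbits, so by Theorem 4.1, inequality (1) remains true when both levels are measured on it. For $\mu\le\min(l,n)$, Theorem 5.1 gives the lower bound $c(\mu/(L_0\ln^2L_0))^{1/4}$.

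### 6.2 Comparison with earlier results

The closest predecessor of Theorem 4.1 is the theorem of Lee, Raghavendra and Steurer [15] that sums of squares are optimal among semidefinite relaxations of constraint satisfaction problems. Kothari, Meka and Raghavendra [13] prove a quantitatively stronger analogue for linear relaxations. These arguments embed a small instance in a larger one, which loses information when the approximation factor grows with the dimension. Theorem 4.1 keeps $l$, $n$ and the block structure fixed. It also eliminates the test vector $\xi$, so that polynomials in $\delta$ alone suffice.

The ratio in Theorem 5.1 agrees, up to logarithmic factors, with the one attained by sums of squares on random cubic forms [3]. Lower bounds of this kind were known for the sum-of-squares hierarchy [3, 11] and, conditionally, for algorithms approximating tensor norms [21]. The sharpness theorem of [10] concerns one particular relaxation. The size bounds of [7, 19] concern linear programs and SDPs with small blocks.

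For unrestricted SDPs, Gharibian, Hecht and Rudolph [8] bound the size of approximations of the set of separable states. The recent preprint [22] derives exponential size bounds for formulations of combinatorial problems, and for their approximations, from bounded independence. Theorem 5.1 is in a similar spirit, and we claim no priority for the principle that agreement of low moments limits semidefinite formulations. Our proofs use no result of [8, 22].

## 7 Concluding Remarks

For affine perturbations and ellipsoidal uncertainty, the search for better general-purpose semidefinite approximations reduces to the study of one explicit family. If some family of polynomial or quasi-polynomial size attains a given level of conservativeness, then matrix sums of squares of polylogarithmic order attain it up to a factor $1+o(1)$. When $l$ and $n$ are comparable, no such family has bounded, or even polylogarithmic, conservativeness.

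We have not determined the order of $\lambda(\Sigma_D)$ itself: a gap remains between the fourth root in (2) and the square root in [1]. Nor do we show that the quasi-polynomial cost in (1) is necessary. Finally, the results concern approximations that serve whole classes of data. A particular uncertain program, such as those with exact counterparts in [1], may admit a much smaller one.
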